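# On Estimating Mixing Densities in Exponential Family Models by Sequential Sampling

Claude

*Autonomous unpublished manuscript*

Units carry latent means drawn from an unknown density $g$, and each unit can be observed repeatedly through a known one-parameter exponential family. With one observation per unit, the known minimax rates for $g$ are logarithmic. We determine what the best sequential design achieves with an expected total of $N$ observations. The means lie in a compact interval inside the mean space, and $g$ lies in a known Hölder ball of order $\alpha>0$. For every linear functional whose wavelet expansion converges absolutely on the ball, the minimax root mean squared error is an explicit weighted sum of its wavelet coefficients, up to factors independent of the functional and of $N$. The rate $N^{-1/2}$ is attainable exactly for functionals in the Besov space $B^1_{1,1}$, and their local efficiency bound is given by an optimal stopping problem. For the mixing distribution function at an interior point, and locally for quantiles, the risk is asymptotic to an explicit multiple of $N^{-1/2}\log N$. The multiple contains the universal constant $1.3069\ldots$ and is attained by stopping at a square root boundary. Sequential sampling improves the rate for the density at an interior point, but not the rate for integrated squared error.

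Key words: Besov space, exponential family, minimax risk, mixing density, sequential design, square root boundary.

## 1 Introduction

Let $\theta_1,\theta_2,\ldots$ be independent unobserved variables with density $g$ and distribution function $G$ on an interval $\Theta$. Given these variables, unit $i$ can supply independent observations $X_{i1},X_{i2},\ldots$ with density $f(\cdot|\theta_i)$, where

$$f(x|\theta)\propto q(x)e^{\eta(\theta)x}\tag{1}$$

is a known nondegenerate exponential family with mean $\theta$ and variance $\sigma^2(\theta)$. We assume that $\Theta$ is compact and that $\eta(\Theta)$ lies in the interior of the natural parameter space. Bernoulli, Poisson and negative binomial observations are the leading examples, but discreteness is not needed. After an affine change of the observations we take $\Theta=[0,1]$.

For discrete families with one observation per unit, Loh and Zhang (1995) showed that kernel and orthogonal polynomial estimators of $g$ attain, or nearly attain, the minimax rates. Hengartner (1997) and Roueff and Rydén (2005) sharpened these results. The rates are logarithmic, and Loh and Zhang asked how large a sample is needed before such estimators become useful.

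Their two examples suggest looking at how the sample is collected. A Poisson count comes from a fixed exposure, while a negative binomial count comes from a stopping rule, and the two give different rates. Consider their geometric example, $f(x|p)=(1-p)p^x$ with $0<p<1$. If the density $g$ of $p$ is Lipschitz, then $(x+1)P(X\ge x)=g(1)+O(1/x)$. Hence $n$ counts estimate $g(1)$ at the polynomial rate $n^{-1/3}$, because the stopping rule spends its trials on units with $p$ near 1. We therefore ask for the best sampling rule for a given feature of $g$ when every observation is paid for.

A *design* chooses at each step either to stop or to take the next observation from some unit, new or previously visited. The choice may depend on all earlier observations and on independent randomization. Let $T_i$ be the final number of observations from unit $i$, and $S_i$ their sum. The design has *budget* $N$ over a class $\mathcal G$ if $E_g\sum_iT_i\le N$ for all $g\in\mathcal G$.

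Mixtures with prescribed numbers of trials or exposures were studied by Vinayak et al. (2019), Lee and Kennedy (2026) and Fathallah (2026). Sequential sampling has been considered mainly in simulation and learning theory. For estimating $G(\theta_0)$ with root mean squared error $\varepsilon$, the cost was reduced from order $\varepsilon^{-3}$ (Gordy and Juneja, 2010) to $\varepsilon^{-5/2}$ (Broadie, Du and Moallemi, 2011) and then to $\varepsilon^{-2}\log^2\varepsilon$ (Giles and Haji-Ali, 2019). These are upper bounds. Lee and Valiant (2021) found the optimal order of cost over all designs for coins whose biases avoid a neighborhood of the threshold. Wang et al. (2022) treated the mean, maximum, median and trimmed mean under normal errors. For the median they report order $\varepsilon^{-5/2}$, up to lower order factors, under conditions imposed only in a shrinking neighborhood of the median.

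Two recent preprints are also related. The first [21] treats replication counts as design variables for estimating a whole mixing law. The second [22] studies adaptive estimation of nested expectations and uses randomized telescoping and randomized continuation, as we do in Section 2. We have seen these two only in part, and we claim no novelty for those devices.

Section 2 constructs unbiased sampling plans. Section 3 gives the minimax risk of a linear functional over all designs, together with the efficiency bound. Section 4 finds the exact asymptotic risk for the distribution function and for quantiles. In particular, the order obtained by Giles and Haji-Ali cannot be improved in our model. Section 5 compares sequential with preassigned sample sizes.

The proofs are collected in the Appendix. We write $E_\theta$ for expectation given that a unit has mean $\theta$, and $\|\cdot\|_p$ for the $L^p$ norm on $\Theta$. The letters $c$ and $C$ denote positive constants, and $\asymp$ means that a ratio lies between two such constants.

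## 2 Unbiased sampling plans

Fix $\alpha>0$ and an integer $r>\max(\alpha,2)$. The construction of Cohen, Daubechies and Vial (1993) gives an orthonormal basis of $L^2[0,1]$ consisting of the constant 1 and functions $e_{jk}\in C^r[0,1]$, $j\ge0$, with the following properties.

(W1) Level $j$ has at most $C2^j$ members. Each $e_{jk}$ vanishes outside an interval $I_{jk}$ of length at most $C2^{-j}$, and $|e_{jk}^{(i)}|\le C2^{j(i+1/2)}$ for $i\le r$. No point lies in more than $C$ intervals of one level.

(W2) For $j\ge1$, $e_{jk}$ is orthogonal to the polynomials of degree less than $r$.

Here level 0 spans the orthogonal complement of the constants in the coarsest scaling space. Write $\psi_{jk}=\int\psi e_{jk}$ and

$$\|\psi\|_{(s)}=\sup_{j,k}2^{j(s+1/2)}|\psi_{jk}|,\qquad \|\psi\|_B=\sum_{j,k}2^{j/2}|\psi_{jk}|.$$

Modulo constant functions, $\|\cdot\|_{(\alpha)}$ is equivalent to the Hölder norm of order $\alpha$ (the Zygmund norm for integer $\alpha$), and $\|\cdot\|_B$ is equivalent to the norm of $B^1_{1,1}$.

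Let $g_0$ be a strictly positive continuous density with $\|g_0\|_{(\alpha)}<\infty$, and let $M>0$. Throughout, $\mathcal G$ is the set of continuous probability densities $g$ with

$$\|g-g_0\|_{(\alpha)}\le M.$$

The choice $g_0=1$ gives the usual Hölder ball, and small $M$ gives a local problem. The class is bounded and equicontinuous, so its envelope $w(\theta)=\sup_{g\in\mathcal G}g(\theta)$ is continuous and positive. Unless stated otherwise, constants may depend on the family, the basis, $\alpha$, $g_0$ and $M$.

A *plan* consists of a randomized stopping time $\tau\ge0$ for a single unit and a statistic $U$ available at that time. It is a plan *for* $\psi$ if $E_\theta U-\psi(\theta)$ is constant on $\Theta$. Define the *price* of $\psi$ by

$$\Pi_w(\psi)=\inf\Big\{\int E_\theta\tau\;w\,d\theta\int E_\theta U^2\,w\,d\theta\Big\}^{1/2},$$

where the infimum is over plans for $\psi$ with both integrals finite.

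**Proposition 1** *The price is subadditive and absolutely homogeneous. If $\Pi_w(\psi)<P$ and $N>0$, there is a design with budget $N$ and an unbiased estimator of $\int\psi g$ whose variance is at most $P^2/N$ on $\mathcal G$.*

**Proposition 2** *For every continuous $\psi$, $\Pi_w(\psi)\le C\|\psi\|_B$.*

A bump of height one and width $h$ thus has bounded price as $h\to0$. About $h^{-2}$ observations are needed on a unit lying under the bump, but most other units can be dismissed early. The average cost is then of order $h^{-1}$, and the second moment is of order $h$.

REMARK. The plans in Proposition 2 use only sample means. Their analysis requires only a uniform bound on the eighth central moment of an observation, and not the form (1).

## 3 Minimax risk of a linear functional

We consider all functionals of the form

$$L(g)=\lambda\int g+\sum_{j,k}\lambda_{jk}g_{jk},\qquad \sum_{j,k}2^{-j(\alpha+1/2)}|\lambda_{jk}|<\infty.\tag{2}$$

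These include $\int g\,d\mu$ for every finite signed measure $\mu$, and the derivatives $g^{(\nu)}(\theta_0)$ with $\nu<\alpha$. For any real functional, put

$$\mathcal R_N(L)=\inf\,\sup_{g\in\mathcal G}\{E_g(\hat L-L(g))^2\}^{1/2},$$

where the infimum is over all designs with budget $N$ and all estimators.

**Theorem 1** *For every $L$ satisfying (2) and every $N\ge1$,*

$$\mathcal R_N(L)\asymp\sum_{j,k}|\lambda_{jk}|\min\{2^{j/2}N^{-1/2},\,2^{-j(\alpha+1/2)}\}.$$

*The constants depend on neither $L$ nor $N$.*

**Corollary 1** *(a) For $L$ satisfying (2), $\mathcal R_N(L)=O(N^{-1/2})$ if and only if $\sum2^{j/2}|\lambda_{jk}|<\infty$, that is, if and only if $L(g)=\int\psi g$ with $\psi\in B^1_{1,1}$.*

*(b) If $0<\theta_0<1$ and $0\le\nu<\alpha$ is an integer, then $\mathcal R_N(g^{(\nu)}(\theta_0))\asymp N^{-(\alpha-\nu)/(2\alpha+2)}$.*

The criterion in (a) depends on neither the family nor $\alpha$. It holds for $\psi(\theta)=|\theta-\theta_0|^\beta$ with any $\beta>0$, and it fails for a step function.

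We next identify the best constant in (a). Let $\mathcal H$ be the space of continuous $\phi$ with $\int\phi=0$ and $\|\phi\|_{(\alpha)}<\infty$. For $\phi\in\mathcal H$ define

$$\Gamma(\phi)=\sup_\tau\frac{E_{g_0}\big[\{E_{g_0}(\phi(\theta)/g_0(\theta)\mid\mathcal F_\tau)\}^2\big]}{E_{g_0}\tau}.$$

Here $\tau$ ranges over bounded randomized stopping times for one unit with $E_{g_0}\tau>0$, and $\mathcal F_\tau$ is the information available at $\tau$. Thus $\Gamma(\phi)$ is the largest Fisher information per observation in the direction $\phi$. Put

$$\mathcal E(L)=\sup\{L(\phi):\phi\in\mathcal H,\ \Gamma(\phi)\le1\}\in[0,\infty].$$

**Theorem 2** *For every $L$ satisfying (2),*

$$\mathcal E(L)\le\liminf_{N\to\infty}\sqrt N\,\mathcal R_N(L)\le\sup_{N\ge1}\sqrt N\,\mathcal R_N(L)\le(1+C_0M)\,\mathcal E(L),$$

*where $C_0$ depends only on $g_0$, $\alpha$ and the basis. The upper bound is approached by applying one plan independently to each unit.*

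Letting $M\to0$ shows that $\mathcal E(L)^2/N$ is the local asymptotic minimax mean squared error. At this level of accuracy, nothing is gained by comparing units or returning to them.

REMARK. Theorem 2 is an analogue of the theorem of Elfving (1952) on optimal regression designs, with stopping rules as design points. The ratio defining $\Gamma$ has the form of the index of Gittins (1979). The duality between linear estimators and one-dimensional submodels follows Donoho and Liu (1991). A reduction from many coins to one, up to constant factors, appears in Lee and Valiant (2021).

## 4 The mixing distribution function and its quantiles

Define

$$Q(z)=e^{z^2/2}-z\int_0^ze^{x^2/2}dx.$$

This function is even, with $Q(0)=1$ and $Q''(z)=-e^{z^2/2}$. It therefore has a unique positive zero,

$$b=1.3069\ldots.$$

This number is known from the study of square root boundaries for Brownian motion; see Shepp (1967) and Davis (1976).

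**Theorem 3** *For $0<\theta_0<1$,*

$$\lim_{N\to\infty}\frac{\sqrt N}{\log N}\,\mathcal R_N(G(\theta_0))=\frac{b\,\sigma(\theta_0)\,w(\theta_0)}{2\alpha+2}.$$

*The corresponding upper bound holds uniformly in $\theta_0\in[0,1]$.*

The least budget giving root mean squared error $\varepsilon$ is therefore asymptotic to

$$\Big\{\frac{b\,\sigma(\theta_0)w(\theta_0)}{\alpha+1}\Big\}^2\,\frac{\log^2(1/\varepsilon)}{\varepsilon^2}.$$

Smoothness changes the constant but not the order. The family enters only through its variance at $\theta_0$.

**Corollary 2** *Let $0<\beta<1$, let $\xi(g)$ be the $\beta$th quantile of $g$, and put $\xi_0=\xi(g_0)$. Then*

$$\lim_{M\to0}\liminf_{N\to\infty}\frac{\sqrt N}{\log N}\mathcal R_N(\xi)=\lim_{M\to0}\limsup_{N\to\infty}\frac{\sqrt N}{\log N}\mathcal R_N(\xi)=\frac{b\,\sigma(\xi_0)}{2\alpha+2}.$$

Unlike the asymptotic variance of an ordinary sample quantile, this limit does not involve the height of the density.

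The leading term in Theorem 3 is attained by the following rule, used over a geometric sequence of values of $n$. Let $R\ge2$ be an integer and $\sigma_0=\sigma(\theta_0)$. For observations $X_1,X_2,\ldots$ on one unit, put

$$Y^n_t=\frac1{\sigma_0\sqrt n}\sum_{i\le nt}(X_i-\theta_0),\qquad nt=1,2,\ldots.$$

1. Take $n$ observations and accept the unit with probability $Q_+(Y^n_1)=\max\{Q(Y^n_1),0\}$.
2. If it is accepted, continue until the first time $t=\tau_n\ge1$ at which $|Y^n_t|\ge b\sqrt t$ or $t=R^2$.
3. Report $V_n=Y^n_{\tau_n}-Y^n_1$ for an accepted unit, and $V_n=0$ otherwise.

The full procedure adds a preliminary screening and a bias correction. Neither affects the leading constant when $n$ and $R$ are large.

## 5 Preassigned sample sizes

Call a design *preassigned* if units are examined one after another, and each $T_i$ is chosen before unit $i$ is first observed. The $T_i$ may be unequal and may depend on the data from earlier units.

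**Theorem 4** *Let $0<\theta_0<1$ and $N\to\infty$.*

*(a) Over preassigned designs, the minimax root mean squared errors for $g(\theta_0)$ and $G(\theta_0)$ are of exact orders $N^{-\alpha/(2\alpha+3)}$ and $N^{-(\alpha+1)/(2\alpha+3)}$ respectively.*

*(b) The minimax value of $\{E_g\|\hat g-g\|_2^2\}^{1/2}$ is of exact order $N^{-\alpha/(2\alpha+3)}$, both over preassigned designs and over all designs.*

TABLE 1. Minimax rates with budget $N$

| target | preassigned designs | all designs |
|---|---|---|
| $g$ in $L^2$ | $N^{-\alpha/(2\alpha+3)}$ | $N^{-\alpha/(2\alpha+3)}$ |
| $g(\theta_0)$ | $N^{-\alpha/(2\alpha+3)}$ | $N^{-\alpha/(2\alpha+2)}$ |
| $G(\theta_0)$ | $N^{-(\alpha+1)/(2\alpha+3)}$ | $N^{-1/2}\log N$ |

REMARK. The budget is a bound in expectation, and the designs use knowledge of $\mathcal G$. Intervals that reach a point of zero or infinite variance are not covered. Theorem 3 is asymptotic in $\log N$, and we make no claim about its accuracy for moderate budgets.

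## 6 Appendix

Properties (W1) and (W2), with Taylor's formula on each $I_{jk}$, give

$$\sum_k|\psi_{jk}|\le C2^{j/2}\|\psi\|_1,\qquad\sum_k|\psi_{jk}|\le C2^{-3j/2}\|\psi''\|_1\quad(j\ge1).\tag{3}$$

Similarly $|\psi_{jk}|\le C2^{-j/2}\|\psi\|_\infty$, and $|\psi_{jk}|\le C2^{-j(r+1/2)}\|\psi^{(r)}\|_\infty$ for $j\ge1$. For $0<s\le1$, use the first bound of each pair when $2^j\le1/s$ and the second otherwise. This yields

$$\|\psi\|_B\le C(s^{-1}\|\psi\|_1+s\|\psi''\|_1),\tag{4}$$

$$\|\psi\|_{(\alpha)}\le Cs^{-\alpha}(\|\psi\|_\infty+s^r\|\psi^{(r)}\|_\infty).\tag{5}$$

Also, every coefficient array with finite $\|\cdot\|_{(\alpha)}$ defines an element $\phi\in\mathcal H$, and $\|\phi\|_\infty\le C\|\phi\|_{(\alpha)}$.

PROOF OF PROPOSITION 1. Homogeneity is clear. For $i=1,2$, take a plan for $\psi_i$ whose integrated cost and second moment are bounded by positive numbers $c_i$ and $v_i$. Select plan $i$ with probability $p_i\propto(v_i/c_i)^{1/2}$ and report $U_i/p_i$. This is a plan for $\psi_1+\psi_2$, and

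$$\Big(\sum p_ic_i\Big)\Big(\sum v_i/p_i\Big)=\Big(\sum\sqrt{c_iv_i}\Big)^2.$$

Subadditivity follows.

Now take a plan for $\psi$ with bounds $c_1,v_1$ such that $c_1v_1\le P^2$. Apply it to each of $n=\lceil N/c_1\rceil$ units independently with probability $p=N/(nc_1)$. Divide the sum of the reports by $np$ and subtract the known constant $E_\theta U-\psi(\theta)$. Since $g\le w$, the expected cost is at most $N$ and the variance is at most $v_1/(np)\le P^2/N$. □

In the next two lemmas, $\theta_0,\theta\in[0,1]$, $0<h\le1$ and $y=|\theta-\theta_0|/h$. The first is a localized form of the randomized telescoping estimator of Blanchet and Glynn (2015).

**Lemma 1** *Let $\psi\in C^2(\mathbb R)$ vanish outside $[\theta_0-C_1h,\theta_0+C_1h]$ and satisfy $|\psi|+h^2|\psi''|\le C_1$. There is a plan $(\tau,V)$ with*

$$E_\theta V=\psi(\theta),\qquad E_\theta V^2\le C(1+y)^{-4},\qquad E\tau\le Ch^{-2}.$$

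*The sample size $\tau$ is drawn in advance from a law depending only on $h$.*

PROOF. Put $n=\lceil h^{-2}\rceil$. Let $D_0$ be $\psi$ evaluated at the mean of $n$ observations. For $l\ge1$, let $\bar X'$ and $\bar X''$ be the means of the two halves of $2^ln$ observations, and put

$$D_l=\psi\{(\bar X'+\bar X'')/2\}-\{\psi(\bar X')+\psi(\bar X'')\}/2.$$

The expectations telescope, so $\sum_lE_\theta D_l=\psi(\theta)$ by the law of large numbers.

Let $hZ_l$ be the largest distance from $\theta$ of a mean occurring in $D_l$. Then $E_\theta Z_l^p\le C2^{-lp/2}$ for $0<p\le8$. We have $|D_0|\le C$ and $|D_l|\le CZ_l^2$ for $l\ge1$. Moreover $D_l=0$ unless $Z_l\ge y-C_1$, and the indicator of that event is at most $C(1+Z_l)^4(1+y)^{-4}$. Hence

$$E_\theta D_l^2\le C4^{-l}(1+y)^{-4}.$$

Draw $l$ with probability $p_l\propto2^{-3l/2}$ and report $V=D_l/p_l$. The claims follow because $\sum4^{-l}/p_l$ and $\sum2^lp_l$ are finite. □

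The second lemma combines sampling in increasing batches with the Monte Carlo device of Russian roulette.

**Lemma 2** *For each $a\ge1$ there is a screening plan $(\tau,W)$ with $W\ge0$, $E_\theta W=1$ and*

$$E_\theta W^2\le e^{C/a^2}\max(1,2y)^{12/5},\qquad E_\theta\tau+h^{-2}P_\theta(W>0)\le C_ah^{-2}(1+y)^{-8/5}.$$

*The constant $C$ does not depend on $a$.*

PROOF. Start with $W=1$ and run stages $k=J,J-1,\ldots,1$, where $J=\lfloor\log_2(1/h)\rfloor$. At stage $k$, take $\lceil4^{-k}h^{-2}\rceil$ new observations. Flag the unit if their mean differs from $\theta_0$ by more than $a_kh$, where $a_k=a2^{5k/4}$. At a flag, stop and set $W=0$ with probability $7/8$; otherwise multiply $W$ by 8.

Let $\pi_k$ be the probability of a flag at stage $k$, given $\theta$ and given that the stage is reached. Then $E_\theta W=1$ and $E_\theta W^2=\prod_k(1+7\pi_k)$. Chebyshev's inequality gives

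$$\pi_k\le Ca^{-2}2^{-k/2}\ \text{ if }a_k\ge2y,\qquad1-\pi_k\le C2^{-k/2}\ \text{ if }a_k\le y/2.$$

At most $\frac45\log_2\max(1,2y)$ stages have $a_k<2y$, and each contributes a factor of at most 8. This proves the bound on $E_\theta W^2$.

Let $k_*$ be the number of integers $k\ge1$ with $a_k\le y/2$. Since $y\le1/h$, we have $k_*\le J$. Also $2^{k_*}\ge c_a(1+y)^{4/5}$. Stage $k$ is survived with probability $\{1+7(1-\pi_k)\}/8$. Thus the probability of reaching stage $k$ is at most $C\min(1,8^{k-k_*})$, where reaching stage 0 means that $W>0$ at the end. Therefore

$$E_\theta\tau+h^{-2}P_\theta(W>0)\le Ch^{-2}\sum_{k\ge0}4^{-k}\min(1,8^{k-k_*})\le Ch^{-2}4^{-k_*}.\qquad\square$$

PROOF OF PROPOSITION 2. Fix $j,k$, and take $h=2^{-j}$ and $\theta_0\in I_{jk}$. Extend $2^{-j/2}e_{jk}$ beyond $[0,1]$ by its second order Taylor polynomial at each endpoint, multiplied by a smooth cutoff at scale $h$. The extension satisfies the conditions of Lemma 1.

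Screen the unit with $a=1$. If $W>0$, apply Lemma 1 to new observations and report $U_{jk}=2^{j/2}WV$; otherwise report 0. Conditional independence gives $E_\theta U_{jk}=e_{jk}(\theta)$ and

$$E_\theta U_{jk}^2\le C2^j(1+y)^{-8/5},\qquad E_\theta\tau_{jk}\le C4^j(1+y)^{-8/5}.$$

The integrals of these bounds against $w$ are at most $C$ and $C2^j$.

Suppose $0<\|\psi\|_B<\infty$, the other cases being trivial. Select $(j,k)$ with probability $p_{jk}=2^{-j/2}|\psi_{jk}|/Z$, where $Z$ is the normalizing constant, and report $\psi_{jk}U_{jk}/p_{jk}$. Since $\sum|\psi_{jk}|E_\theta|U_{jk}|\le C\|\psi\|_B$, the report has mean $\psi(\theta)-\int\psi$. Its integrated cost is at most $C\|\psi\|_B/Z$, and its integrated second moment is at most $CZ\|\psi\|_B$. □

We now prepare the lower bounds. For $t$ observations on one unit with sum $S$, let $\ell(\theta)$ be the log likelihood, so that

$$\ell'(\theta)=(S-t\theta)/\sigma^2(\theta).$$

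Let $p=p_{t,S}=e^\ell/\int_0^1e^\ell$, with $p=1$ when $t=0$.

**Lemma 3** *Let $t\ge1$, let $\hat\theta$ be the point of $[0,1]$ nearest to $S/t$, and put $d=|S-t\hat\theta|$ and $s=(\sqrt t+d)^{-1}$. Then*

$$|p^{(i)}(\theta)|\le Cs^{-i-1}e^{-c|\theta-\hat\theta|/s},\quad i=0,1,2,\tag{6}$$

*and $\|p\|_B\le C(\sqrt t+d)$.*

PROOF. Put $x=|\theta-\hat\theta|/s$. On $[0,1]$ we have $|S-t\theta|=d+tsx$, and $\ell$ decreases away from $\hat\theta$. Hence

$$\ell(\hat\theta)-\ell(\theta)\asymp dsx+ts^2x^2.$$

Since $ds+\sqrt t\,s=1$, this difference is at most $C$ for $x\le1$ and at least $cx$ for $x\ge1$. This proves (6) for $i=0$. The other cases follow, after decreasing $c$, from $|\ell'|\le C(1+x)/s$ and $|\ell''|\le C(t+|\ell'|)\le C(1+x)/s^2$. Finally $\|p\|_1=1$ and $\|p''\|_1\le Cs^{-2}$, so (4) gives the last claim. □

Each lower bound below is a bound on the Bayes risk of a bounded parameter. A design truncated after a fixed number of observations retains its budget, and remains preassigned if it was so. By martingale convergence, its Bayes risk tends to that of the original design as the truncation is removed. We may therefore assume in all lower bounds that $\sum T_i$ is bounded, and that units are numbered in order of first use.

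We shall also use the following fact. The observation sequences of the other units, together with the external randomization, are independent of unit $i$. With these as its randomization, $T_i$ is a stopping time for unit $i$. In particular, Wald's second identity gives

$$E\{(S_i-T_i\theta_i)^2\mid\theta_i\}=\sigma^2(\theta_i)E(T_i\mid\theta_i).\tag{7}$$

**Lemma 4** *Let $\phi\in\mathcal H$, and suppose that $g_u=g+u\phi\in\mathcal G$ and $g_u\ge c_1>0$ for $|u|\le1$. For a bounded design with budget $N$, put*

$$m_u(t,S)=\frac{\int p_{t,S}\,\phi}{\int p_{t,S}\,g_u},\qquad I(u)=E_{g_u}\sum_im_u(T_i,S_i)^2.$$

*If $u$ has prior density $\cos^2(\pi u/2)$ on $[-1,1]$, every estimator satisfies*

$$E(\hat u-u)^2\ge\{EI(u)+\pi^2\}^{-1}.\tag{8}$$

*Moreover, with $\Phi(\theta)=\int_0^\theta\phi$ and with $C$ depending also on $c_1$,*

$$I(u)\le CN\|\phi\|_{(-1)}^2,\tag{9}$$

$$I(u)\le CE_{g_u}\sum_iT_i\Phi(\theta_i)^2.\tag{10}$$

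PROOF. As a function of $u$, the likelihood is proportional to the positive polynomial $\prod_i\int p_{T_i,S_i}g_u$. Its score is $\sum_im_u(T_i,S_i)$. At every step of the design, the current value of the $i$th term is the conditional expectation of $\phi(\theta_i)/g_u(\theta_i)$ given all data so far. These terms are bounded martingales starting at zero, and only one of them moves at each step. They are therefore orthogonal, and $I(u)$ is the Fisher information.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $\pi^2$, which gives (8).

Since $\int\phi=0$, Parseval's identity and Lemma 3 give

$$\Big|\int p_{T_i,S_i}\phi\Big|\le\|p_{T_i,S_i}\|_B\|\phi\|_{(-1)}\le C\big(\sqrt{T_i}+|S_i-T_i\theta_i|\big)\|\phi\|_{(-1)}.$$

Now (9) follows from (7).

Since $\Phi(0)=\Phi(1)=0$, we also have $\int p\phi=-\int p\,\ell'\Phi$. Thus $m_u(T_i,S_i)$ is the conditional expectation, given the data, of

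$$-\frac{(S_i-T_i\theta_i)\Phi(\theta_i)}{\sigma^2(\theta_i)g_u(\theta_i)}.$$

Jensen's inequality and (7) give (10). □

Inequality (10) is an infinitesimal counterpart of the Wasserstein bounds of Wang et al. (2022). It does not detect the logarithm in Theorem 3, whereas (9) does.

PROOF OF THEOREM 1. Let $\psi=\sum\lambda_{jk}e_{jk}$, summed over the levels with $2^{j(\alpha+1)}\le\sqrt N$. By Propositions 1 and 2, $\int\psi g$ has an unbiased estimator with standard deviation at most $CN^{-1/2}\|\psi\|_B$. Add $\lambda$ to it. The bias for $L(g)$ is at most $C\sum|\lambda_{jk}|2^{-j(\alpha+1/2)}$, summed over the remaining levels. This proves the upper bound.

For the lower bound, define $\phi\in\mathcal H$ by

$$\phi_{jk}=\epsilon\,\mathrm{sign}(\lambda_{jk})\min\{2^{j/2}N^{-1/2},\,2^{-j(\alpha+1/2)}\}.$$

Then $\|\phi\|_{(\alpha)}\le\epsilon$ and $\|\phi\|_{(-1)}\le\epsilon N^{-1/2}$. For a small $\epsilon$ independent of $L$ and $N$, Lemma 4 applies to $g_0+u\phi$ with $c_1=\frac12\min g_0$. By (9), $I(u)\le C$. Since $L(g_0+u\phi)=L(g_0)+uL(\phi)$, inequality (8) gives $\mathcal R_N(L)\ge cL(\phi)$, as required. □

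PROOF OF COROLLARY 1. Multiply the sum in Theorem 1 by $\sqrt N$ and use monotone convergence to obtain (a). The upper bound in (b) follows from $\sum_k|e_{jk}^{(\nu)}(\theta_0)|\le C2^{j(\nu+1/2)}$.

For the lower bound, take a smooth $F$ supported in $(-1,1)$ with $F^{(i)}(0)\ne0$ for $0\le i\le r$. Put

$$\Phi(\theta)=\epsilon h^{\alpha+1}F\{(\theta-\theta_0)/h\},\qquad\phi=\Phi'.\tag{11}$$

By (5), Lemma 4 applies to $g_0+u\phi$ for a small fixed $\epsilon$ and all small $h$. By (10), $I(u)\le CNh^{2\alpha+2}$. Take $h=N^{-1/(2\alpha+2)}$ and note that $|\phi^{(\nu)}(\theta_0)|\asymp h^{\alpha-\nu}$. □

PROOF OF THEOREM 2. Fix $\phi\in\mathcal H$ with $\Gamma(\phi)\le1$, and fix $K>0$. For large $N$, apply Lemma 4 at $g_0$ with perturbation $KN^{-1/2}\phi$. Put $\delta=KN^{-1/2}\|\phi/g_0\|_\infty$. Then $|g_u/g_0-1|\le\delta$ and $|m_u|\le|m_0|/(1-\delta)$.

Regard $T_i$ as a randomized stopping time for unit $i$. Keeping the law of its randomization fixed, change the density of $\theta_i$ from $g_u$ to $g_0$, use the definition of $\Gamma$, and change back. This gives

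$$E_{g_u}m_u(T_i,S_i)^2\le\frac{1+\delta}{(1-\delta)^3}\,\frac{K^2}N\,E_{g_u}T_i.$$

Hence $I(u)\le K^2(1+o(1))$ uniformly over $u$ and over designs. By (8),

$$\liminf_N N\mathcal R_N(L)^2\ge\frac{K^2L(\phi)^2}{K^2+\pi^2}.$$

Let $K\to\infty$ and take the supremum over $\phi$. This proves the first inequality.

For the last inequality, let $\mathcal E(L)<P<\infty$. The arrays $(\lambda_{jk})$ satisfying (2) form a weighted $\ell^1$ space whose dual is $\mathcal H$. Let $\mathcal K$ be the set of coefficient arrays of bounded measurable $\psi$ with $\Pi_{g_0}(\psi)\le P$, where $g_0$ replaces $w$ in the definition of the price. The proof of Proposition 1 shows that $\mathcal K$ is convex and symmetric. We claim that its closure contains $(\lambda_{jk})$.

If not, the Hahn–Banach theorem gives $\phi\in\mathcal H$ which, after scaling, satisfies

$$\sup_{\psi\in\mathcal K}\int\psi\phi\le P<L(\phi).$$

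For a bounded stopping time $\tau$, put $U=E_{g_0}(\phi(\theta)/g_0(\theta)\mid\mathcal F_\tau)$ and $\psi(\theta)=E_\theta U$. Then

$$\int\psi\phi=E_{g_0}U^2,\qquad\Pi_{g_0}(\psi)\le(E_{g_0}\tau\,E_{g_0}U^2)^{1/2}.$$

Scaling $\psi$ into $\mathcal K$ shows that $E_{g_0}U^2\le E_{g_0}\tau$. Thus $\Gamma(\phi)\le1$, which contradicts $L(\phi)>\mathcal E(L)$.

By the claim, $L(g)$ can be approximated uniformly on $\mathcal G$, to any accuracy, by a constant plus $\int\psi g$ with $\Pi_{g_0}(\psi)\le P$. Since $w\le(1+C_0M)g_0$, we have $\Pi_w(\psi)\le(1+C_0M)P$. Apply Proposition 1 and let $P$ decrease to $\mathcal E(L)$. □

PROOF OF THEOREM 3. Write $\Lambda=(2\alpha+2)^{-1}\log N$ and $w_0=w(\theta_0)$, and let $\gamma$ be the standard normal density.

STEP 1: *The lower bound.* Define

$$D(z)=\int_0^\infty\frac{\gamma(x-z)-\gamma(x+z)}x\,dx.$$

The derivative of $e^{z^2/2}D(z)$ is $2\int_0^\infty\gamma(x)\cosh(xz)\,dx=e^{z^2/2}$. Hence $D(z)=e^{-z^2/2}\int_0^ze^{x^2/2}dx$ and $D'(z)=1-zD(z)=e^{-z^2/2}Q(z)$. It follows that

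$$\max_z|D(z)|=D(b)=1/b.\tag{12}$$

Fix a small $\epsilon>0$ and a large $K$. Choose $g^*\in\mathcal G$ with $g^*(\theta_0)\ge w_0-\epsilon$, and put $g=(1-\epsilon)g^*+\epsilon g_0$. Then $g$ is positive and $\|g-g_0\|_{(\alpha)}\le(1-\epsilon)M$. Let $\omega$ be smooth and supported in $[\epsilon,1-\epsilon]$, with $0\le\omega\le1$ and $\int\omega\ge1-3\epsilon$. Define

$$\chi(\theta_0+x)=\frac1x\,\omega\Big(\frac{\log(1/|x|)}\Lambda\Big),\qquad\phi=KN^{-1/2}\chi.$$

The function $\chi$ is odd about $\theta_0$ and is supported where $e^{-(1-\epsilon)\Lambda}\le|x|\le e^{-\epsilon\Lambda}$. By (5) with $s=e^{-(1-\epsilon)\Lambda}$, we have $\|\phi\|_{(\alpha)}=O(N^{-\epsilon/2})$. So Lemma 4 applies to $g_u=g+u\phi$ for large $N$. The distribution function of $g_u$ satisfies

$$G_u(\theta_0)=G(\theta_0)-u\delta_N,\qquad\delta_N=KN^{-1/2}\Lambda\int\omega.\tag{13}$$

We claim that

$$\limsup_{N\to\infty}\ \sup_{t\ge1,\,S,\,|u|\le1}\ \frac{|\int p_{t,S}\,\chi|}{\sqrt t\int p_{t,S}\,g_u}\le\frac1{b\,\sigma_0\,g(\theta_0)}.\tag{14}$$

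Take any sequence $(N,t,S,u)$ with $N\to\infty$, passing to subsequences as needed. By oddness,

$$\Big|\int p\chi\Big|\le2e^{-\epsilon\Lambda}\sup\{|p'(\theta_0+x)|:|x|\le e^{-\epsilon\Lambda}\}.$$

By (6), this tends to zero if $\hat\theta$ stays away from $\theta_0$. If $\hat\theta\to\theta_0$, then eventually $d=0$, and it again tends to zero if $t$ is bounded. It remains to treat $\hat\theta\to\theta_0$ and $t\to\infty$.

In that case $\int pg_u\to g(\theta_0)$. Put $\tilde p(x)=\sigma_0t^{-1/2}p(\hat\theta+\sigma_0t^{-1/2}x)$. By (6), $|\tilde p|+|\tilde p'|\le Ce^{-c|x|}$ on its domain. The formula for $\ell'$ and dominated convergence give $\tilde p\to\gamma$ pointwise. With $z=\sqrt t(\hat\theta-\theta_0)/\sigma_0$,

$$\frac{\sigma_0}{\sqrt t}\int p\chi=\int_0^\infty\frac{\tilde p(x-z)-\tilde p(-x-z)}x\;\omega\Big(\frac{\log(\sqrt t/\sigma_0)-\log x}\Lambda\Big)dx.$$

If $|z|\to\infty$, splitting the integral at $|z|/2$ shows that it tends to zero. If $z\to z_0$, the integrand is dominated by $Ce^{-cx}$. Since $\omega$ is Lipschitz and $\Lambda\to\infty$, the last factor converges along a subsequence to a number $\omega_0\in[0,1]$ that does not depend on $x$. The integral then tends to $\omega_0D(z_0)$. Now (12) proves (14).

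By (14), $I(u)\le(1+o(1))K^2\{b\sigma_0g(\theta_0)\}^{-2}$, uniformly over $u$ and over designs. Combining (8) and (13) and letting $K\to\infty$ gives

$$\liminf_N\sqrt N\,\mathcal R_N(G(\theta_0))/\Lambda\ge(1-3\epsilon)\,b\sigma_0g(\theta_0).$$

The lower bound follows as $\epsilon\to0$.

STEP 2: *The stopping rule for Brownian motion.* Apply the rule of Section 4 to a Brownian motion $Y$ with unit variance, drift $y\in\mathbb R$ and $Y_0=0$. Let $\mathcal A$ be the event of acceptance and $\zeta=\inf\{t\ge1:|Y_t|\ge b\sqrt t\}$. Put $\tau=\min(\zeta,R^2)$ and $V=(Y_\tau-Y_1)1_{\mathcal A}$. Define

$$A=Q_+*\gamma,\qquad H(y)=\int_0^yA,\qquad\kappa=\int_{-\infty}^\infty A.$$

The function $A$ is even, $A$ and $A'$ have normal tails, and $H(\pm\infty)=\pm\kappa/2$.

When $y=0$, the process $Z_s=e^{-s/2}Y_{e^s}$ is a stationary reversible Ornstein–Uhlenbeck process. Since $Q''-zQ'+Q=0$, the process $e^{s/2}Q(Z_s)$ is a martingale until $Z$ leaves $(-b,b)$, at which time it vanishes. Therefore

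$$E\{Q_+(Z_s);\ |Z|<b\text{ on }[0,s]\mid Z_0=z\}=e^{-s/2}Q_+(z).$$

Reversing time gives

$$P(\mathcal A,\ \zeta>t\mid Y_t=z\sqrt t)=t^{-1/2}Q_+(z),\qquad t\ge1.$$

The law of the path on $[0,t]$ given $Y_t$ does not depend on the drift. Hence $P_y(\mathcal A,\zeta>t)=t^{-1/2}A(y\sqrt t)$ for every $y$, and

$$k(y):=E_y\{(\tau-1)1_{\mathcal A}\}=\int_1^{R^2}t^{-1/2}A(y\sqrt t)\,dt.$$

Wald's identity and Fubini's theorem now give

$$E_yV=yk(y)=2\{H(Ry)-H(y)\},\qquad\int k(y)\,dy=2\kappa\log R.\tag{15}$$

Also $\int|y|^3k(y)\,dy\le C$ uniformly in $R$. On $\mathcal A$ we have

$$V^2\le b^2(\sqrt\tau+1)^2\le(1+\epsilon)b^2(\tau-1)+C_\epsilon.$$

Since $P_y(\mathcal A)=A(y)$, it follows that

$$\int\max(1,2|y|)^3E_yV^2\,dy\le2(1+\epsilon)b^2\kappa\log R+C_\epsilon,\tag{16}$$

with $C_\epsilon$ independent of $R$.

STEP 3: *Passage to the exponential family.* Keep $R$ fixed and let $n\to\infty$. Put $h=\sigma_0/\sqrt n$ and write $\theta=\theta_0+hy\in[0,1]$. For fixed $y$, Donsker's theorem for triangular arrays gives $Y^n\Rightarrow Y$ on $[0,R^2]$. Brownian motion crosses the boundary immediately after touching it, and $Q_+$ is continuous. So the acceptance indicator, the stopping time on acceptance, and $V_n$ converge jointly in law to their Brownian versions.

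All moments of an observation are bounded uniformly on $\Theta$. Hence for every $p\ge2$,

$$P_\theta(|Y^n_1|\le b)\le C_p(1+|y|)^{-p},\qquad E_\theta\max_{t\le R^2}|Y^n_t|^p\le C_{p,R}(1+|y|)^p.$$

By the Cauchy–Schwarz inequality, $E_\theta V_n^4$ decays faster than any power of $|y|$, uniformly in $n$. The same holds for the expected continuation time, measured in units of $n$ observations. Thus $E_\theta V_n$, $E_\theta V_n^2$ and the expected continuation time converge to their Brownian versions, and dominated convergence applies to their integrals in $y$ with polynomial weights.

Screen a unit by Lemma 2 with parameters $h$ and $a$. If $W>0$, run the rule on new observations and report $U=WV_n/(2\kappa)$; otherwise report 0. This is a plan for $\mu_n(\theta)=E_\theta V_n/(2\kappa)$. The screening and the first $n=\sigma_0^2h^{-2}$ observations on its survivors have integrated cost at most $C_a/h$. Let $T$ be the total sample size of the plan. By (15), (16) and the continuity of $w$,

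$$\limsup_n\,h\int E_\theta T\,w\,d\theta\le2\kappa\sigma_0^2w_0\log R+C_a,$$

$$\limsup_n\,h^{-1}\int E_\theta U^2\,w\,d\theta\le\frac{e^{C/a^2}w_0}{4\kappa^2}\{2(1+\epsilon)b^2\kappa\log R+C_\epsilon\}.$$

Given $\delta>0$, choose $\epsilon$ small, then $a$ large, and then $R$ large. Multiplying the two bounds gives

$$\limsup_n\Pi_w(\mu_n)\le(1+\delta)\,b\sigma_0w_0\log R.\tag{17}$$

Define

$$\Psi_n(\theta)=\kappa^{-1}H\{\sqrt n(\theta-\theta_0)/\sigma_0\},\qquad\rho_n=\mu_n-(\Psi_{R^2n}-\Psi_n).$$

By (15), $\|\rho_n\|_1=o(h)$. If $\ell$ is the log likelihood of $R^2n$ observations, then

$$2\kappa|\mu_n''(\theta)|=|E_\theta\{V_n(\ell'^2+\ell'')\}|\le C_R\,n\,(E_\theta V_n^2)^{1/2}.$$

Since $A'$ is integrable, it follows that $\|\rho_n''\|_1\le C_R/h$. Apply (4) with $s$ an arbitrarily small fixed multiple of $h$. This gives $\|\rho_n\|_B\to0$. By Propositions 1 and 2 and (17), for all large $n$,

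$$\Pi_w(\Psi_{R^2n}-\Psi_n)\le(1+2\delta)\,b\sigma_0w_0\log R.\tag{18}$$

The numbers $\epsilon$, $a$ and $R$ can be chosen independently of $\theta_0$. The argument is unchanged when $\theta_0$ varies with $n$ along a convergent sequence in $[0,1]$, with the integrals restricted to $\theta_0+hy\in[0,1]$. By compactness, (18) holds from some $n$ onward for all $\theta_0$ simultaneously.

STEP 4: *Summation over scales.* Let $l$ be the smallest integer with $R^l\ge e^\Lambda$, and put $\Psi=\Psi_{R^{2l}}$. Sum (18) over $n=R^{2i}$, $i<l$, treating a fixed number of initial terms by Proposition 2 and (4). This gives

$$\Pi_w(\Psi)\le(1+2\delta)\,b\sigma_0w_0\Lambda+O(1).$$

The function $\Delta(\theta)=1\{\theta\le\theta_0\}-\frac12+\Psi(\theta)$ satisfies $\|\Delta\|_1\le CR^{-l}$. Let $\Delta^*=\sum\Delta_{jk}e_{jk}$, summed over $2^j\le R^l$. By (3), $\|\Delta^*\|_B\le C$, and uniformly on $\mathcal G$,

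$$\sum_{2^j>R^l}\sum_k|\Delta_{jk}g_{jk}|\le CR^{-l(\alpha+1)}\le CN^{-1/2}.$$

Thus $G(\theta_0)$ equals $\int(\Delta^*-\Psi)g$ plus a known constant, with error $O(N^{-1/2})$. Propositions 1 and 2 give

$$\sqrt N\,\mathcal R_N(G(\theta_0))\le(1+2\delta)\,b\sigma_0w_0\Lambda+O(1),$$

uniformly in $\theta_0$. Since $\delta$ is arbitrary, the theorem follows. □

PROOF OF COROLLARY 2. For the lower bound, use Step 1 above with $g=g_0$ and $\theta_0=\xi_0$. Since $g_u\to g_0$ uniformly, (13) and the mean value theorem give

$$\xi(g_u)-\xi_0=u\delta_N/g_0(\xi_0)+o(\delta_N)$$

uniformly in $u$. The bound on $I(u)$ and (8) then yield $\liminf_N\sqrt N\mathcal R_N(\xi)/\Lambda\ge b\sigma(\xi_0)$.

For the upper bound, fix $0<\rho<1/4$. When $M$ is small, there is a closed interval $\mathcal I$ containing $\xi(g)$ for all $g\in\mathcal G$, on which

$$|g/g_0(\xi_0)-1|\le\rho\quad(g\in\mathcal G),\qquad\sigma\le(1+\rho)\sigma(\xi_0).$$

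Let $k$ be the largest integer with $\rho^k\ge N^{-2/3}$. Start at $x=\xi_0$ and run stages $i=k,\ldots,0$ on new units, with budgets $N_i=(1-\rho)\rho^iN$. These sum to at most $N$, and the smallest tends to infinity. At each stage, estimate $G(x)$ by Theorem 3. Replace $x$ by the point nearest to

$$x-\{\hat G(x)-\beta\}/g_0(\xi_0)$$

in a grid on $\mathcal I$ of mesh at most $1/N$.

Stage $i$ multiplies the root mean squared error by at most $\rho$, and adds at most

$$(1+o(1))(1+\rho)^2\,b\sigma(\xi_0)\Lambda N_i^{-1/2}+N^{-1}.$$

Since $\rho^{k+1}<N^{-2/3}$, the final error is at most

$$\frac{(1+o(1))(1+\rho)^2}{\sqrt{1-\rho}\,(1-\sqrt\rho)}\;\frac{b\sigma(\xi_0)\Lambda}{\sqrt N}.$$

Letting $M\to0$ and then $\rho\to0$ completes the proof. □

PROOF OF THEOREM 4. Choose $J$ with $2^J\asymp N^{1/(2\alpha+3)}$. Give level $j\le J$ the budget $N_j=2^{(j-J)/2}N/4$; these budgets sum to less than $N$. Apply Lemma 1 with $h=2^{-j}$, without screening, to a number of units of order $N_j4^{-j}$. The same observations serve all $e_{jk}$ of that level. This preassigned design gives unbiased estimators with $\mathrm{Var}(\hat g_{jk})\le C4^j/N_j$.

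Put $\hat g=1+\sum_{j\le J}\sum_k\hat g_{jk}e_{jk}$. We have

$$\sum_k|e_{jk}(\theta)|\le C2^{j/2},\qquad\sum_k\Big|\int_0^\theta e_{jk}\Big|\le C2^{-j/2}.$$

By Minkowski's inequality, the root mean squared errors of $\hat g(\theta)$ and $\int_0^\theta\hat g$ are at most

$$C(2^{3J/2}N^{-1/2}+2^{-J\alpha})\qquad\text{and}\qquad C(2^{J/2}N^{-1/2}+2^{-J(\alpha+1)}),$$

uniformly in $\theta$. All the upper bounds follow.

For the lower bounds, use (11) with $h=N^{-1/(2\alpha+3)}$. In a preassigned design, $T_i$ is independent of $\theta_i$. So (10) gives

$$I(u)\le CN\|\Phi\|_2^2\le CNh^{2\alpha+3}=C.$$

Since $|\phi(\theta_0)|\asymp h^\alpha$ and $|\Phi(\theta_0)|\asymp h^{\alpha+1}$, part (a) follows from (8).

For (b), allow any design. Take $m\asymp1/h$ translates $\phi_1,\ldots,\phi_m$ of $\phi$, supported in disjoint subintervals of $(0,1)$. By (5), for small $\epsilon$ the densities $g_0+\sum u_l\phi_l$ with $|u_l|\le1$ lie in $\mathcal G$ and are bounded away from zero. Give the $u_l$ independent priors as in Lemma 4, and let $I_l$ be the information for $u_l$. By (10) and disjointness,

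$$\sum_lI_l\le CNh^{2\alpha+2}\le Cm.$$

Apply (8) conditionally on the other coordinates, and then use Jensen's inequality. This gives

$$\sum_lE(\hat u_l-u_l)^2\ge\frac{m^2}{\sum_lEI_l+m\pi^2}\ge cm$$

for any estimators $\hat u_l$. Take $\hat u_l=\int(\hat g-g_0)\phi_l/\|\phi_l\|_2^2$. Since $\|\phi_l\|_2^2\asymp h^{2\alpha+1}$, Bessel's inequality gives $E\|\hat g-g\|_2^2\ge ch^{2\alpha}$. □

## References

[1] Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conf.* 3656–3667.

[2] Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Sci.* **57** 1172–1194.

[3] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

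[4] Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* **43** 697–704.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[6] Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

[7] Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

[8] Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7** 497–525.

[9] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

[11] Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Sci.* **56** 1833–1848.

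[12] Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

[13] Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[14] Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM–SIAM Symp. Discrete Algorithms.* arXiv:1904.09228.

[15] Loh, W.-L. and Zhang, C.-H. (1995). On estimating mixing densities in exponential family models for discrete variables II. Tech. Rep. 95-1, Department of Statistics, Purdue University.

[16] Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

[17] Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* **38** 1912–1914.

[18] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th Internat. Conf. Machine Learning.*

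[19] Wald, A. (1947). *Sequential Analysis.* Wiley, New York.

[20] Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *Adv. Neural Inf. Process. Syst.* **35**. arXiv:2211.01743.

[21] Replication counts for estimating a distribution of means. Preprint, arXiv:2612.50815.

[22] Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.
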